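\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\trans}{^{\rm T}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of super double robustness and efficiency under informative covariate censoring\par}
\vskip 3mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Studies of neurodegenerative disease relate clinical decline to the time of diagnosis, a covariate that is right-censored whenever a patient leaves the study undiagnosed. For censoring that may depend on this covariate, Zhang, Ma, Marder and Garcia (2025) proposed the estimator SPIRE. Their main result is that SPIRE is consistent and asymptotically normal under any working model for the times of diagnosis and exit, and semiparametric efficient under the correct one. We give a simpler proof. By treating the two times and the other covariates as one latent variable, we replace the three propositions of the original tangent space calculation with a single identity of iterated expectations. Consistency follows from inspecting the limit points of the roots, and it holds almost surely. We also prove the equality that turns the sandwich variance into the efficiency bound, a step the original proof leaves implicit.
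\end{abstract}

\section{Introduction}

Planning a trial in early Huntington disease requires knowing how quickly a clinical measure $Y$ changes as diagnosis approaches. One therefore regresses $Y$ on the time of diagnosis $X$ and other covariates $Z$. For most patients, however, all that is known about $X$ is that it exceeds the time of study exit $C$. If patients tend to leave as their disease advances, then $C$ and $X$ are dependent given $Z$, and the covariate censoring is called \textit{informative}.

Several estimators are available for a right-censored covariate. Ashner \& Garcia (2023) studied when the complete case estimator is valid, and Vazquez et al.\ (2024) compared it with weighted and augmented estimators. Doubly robust, efficient estimators were constructed by Lee et al.\ (2024) for noninformative censoring and by Han et al.\ (2026) for outcome-dependent censoring. For informative censoring, Zhang et al.\ (2025) introduced SPIRE. Their Theorems 1 and 2 state that it is consistent and asymptotically normal even if both $f_{C|Z}$ and $f_{X|C,Z}$ are misspecified, a property they call super double robustness, and that it is efficient if both are correct.

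Their proof, the only one we know, computes the nuisance tangent space as an orthogonal sum of two spaces, determines its orthogonal complement, and projects the score onto that complement (their Sections S.2--S.4). Censored and uncensored observations are tracked separately throughout. Consistency is obtained by recasting the estimating equation as a maximization problem, and normality by a Taylor expansion (their Sections S.5--S.6).

We keep the Taylor expansion and replace the rest. In terms of the latent variable $U=(C,X,Z)$, the integral equation defining SPIRE says that its estimating function has mean zero given $U$. One identity then compares SPIRE directly with every parametric submodel (Lemma \ref{lem:cov}). No space has to be characterized or decomposed, and the two kinds of observation need not be distinguished. For consistency, we note that every limit point of the roots solves the population equation. Finally, the original proof ends at the sandwich variance, and Lemma \ref{lem:info} supplies the step from there to the bound. We use no lemma or proposition of Zhang et al.\ (2025).

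The underlying ideas have a long history. The closest precedent is Tsiatis \& Ma (2004), who computed an efficient score under a working model for a latent covariate in measurement error problems. Conditioning in turn on the data and on the latent variable is standard for mixture models (van der Vaart 1996; 1998, Chapter 25), and the search for a hardest submodel goes back to Stein (1956). Lemma \ref{lem:lln} is a form of the uniform law of Jennrich (1969), proved by the method of Wald (1949). Lemma \ref{lem:info} is an instance of the generalized information equality (Godambe 1960). Its proof adapts an argument for a fixed statistic (Ibragimov \& Has'minskii 1981, Section I.7) to a function that varies with the parameter. Our contribution is the short route from these ideas to the theorem.

\section{A latent variable form of the estimator}

\subsection{Model assumptions and the efficiency bound}\label{sec:model}

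The data are independent copies $O_1,\dots,O_n$ of $O=(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The model states that $C\indep Y\mid X,Z$ and that $Y$ has conditional density $f(y\mid x,z;\beta)$, differentiable in $\beta\in\mathbb R^q$. The density $g=f_{C,X|Z}f_Z$ of $U=(C,X,Z)$ is unrestricted. One observation has likelihood
\[
p_\beta(o)=\left\{f(y\mid w,z;\beta)\int_w^\infty g(c,w,z)\,dc\right\}^{\delta}
\left\{\int_w^\infty f(y\mid x,z;\beta)\,g(w,x,z)\,dx\right\}^{1-\delta}
\]
and score $S_\beta=\partial\log p_\beta/\partial\beta$. We write $E_\beta$ for expectation under $\beta$ and the true $g$, and $E=E_{\beta_0}$ at the true value $\beta_0$. We set $v^{\otimes2}=vv\trans$ and order symmetric matrices by nonnegative definiteness.

The semiparametric efficiency bound is defined through regular parametric submodels (Newey 1990; Bickel et al.\ 1993; Tsiatis 2006). The definition presupposes that $p_\beta$ is itself regular near $\beta_0$, so that $\beta\mapsto\sqrt{p_\beta}$ is continuously differentiable in $L^2$ with derivative $S_\beta\sqrt{p_\beta}/2$. In particular, $E_\beta\|S_\beta\|^2$ is bounded near $\beta_0$. This convention is implicit in Zhang et al.\ (2025), and we use it only for the efficiency claim.

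A submodel is given by a finite-dimensional family $g_\eta$ with $g_0=g$ that is differentiable in quadratic mean at $\eta=0$, with score $s(U)$. Passing to a statistic preserves differentiability in quadratic mean and replaces the score by its conditional expectation given the statistic (Pollard 2011, Theorem 7). The observed score for $\eta$ is thus $E(s\mid O)$, and the information for $\beta$ in the submodel is the least squares residual variance
\begin{equation}\label{eq:info}
\mathcal I(s)=\min_B E\left[\{S_{\beta_0}-E(Bs\mid O)\}^{\otimes2}\right],
\end{equation}
where $B$ ranges over constant matrices. The \textit{efficiency bound} is the least upper bound of $\mathcal I(s)^{-1}$ over all submodels.

Every bounded function $a(U)$ with mean zero is the score of a submodel, namely $g_\eta=(1+\eta\trans a)g$.\footnote{The likelihood of this submodel is $p_\beta\{1+\eta\trans E_\beta(a\mid O)\}$. It is differentiable in quadratic mean jointly in $(\beta,\eta)$ at $(\beta_0,0)$, because $E_\beta(a\mid O)$ is bounded and, by Scheff\'e's lemma, continuous in probability at $\beta_0$.}

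\subsection{Constructing the estimating function}\label{sec:construct}

Choose a working model $f^*_{C,X|Z}$, and let a star mark quantities computed with $g^*=f^*_{C,X|Z}f_Z$ in place of $g$. Zhang et al.\ (2025, Section 3.2) form their estimating function $S^*_{\rm eff}(O;\beta)$, which we call $\psi_\beta$, by subtracting from $S^*_\beta$ the correction
\[
\delta\,\frac{\int_w^\infty a(c,w,z)g^*(c,w,z)\,dc}{\int_w^\infty g^*(c,w,z)\,dc}
+(1-\delta)\,\frac{\int_w^\infty a(w,x,z)f(y\mid x,z;\beta)g^*(w,x,z)\,dx}{\int_w^\infty f(y\mid x,z;\beta)g^*(w,x,z)\,dx}.
\]
By Bayes' rule, this is $E^*_\beta(a\mid O)$. Here $a(U)$ is a nuisance score, that is, a square integrable function with mean zero. Truncating and centering $a$ gives bounded functions $a_k(U)$ with mean zero, depending on $\beta$, such that
\begin{equation}\label{eq:limit}
\psi_\beta=\lim_{k\to\infty}\{S^*_\beta-E^*_\beta(a_k\mid O)\}\quad\text{in mean square under }(\beta,g^*).
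\end{equation}
They choose $a$ to solve an integral equation, their equation (2), which in our notation is
\begin{equation}\label{eq:unbiased}
E_\beta(\psi_\beta\mid U)=0.
\end{equation}
The law of $O$ given $U$ does not involve $g$. Hence \eqref{eq:unbiased} can be imposed without knowing $g$, and it gives $E\psi_{\beta_0}=0$ for every working model.

Properties \eqref{eq:limit} and \eqref{eq:unbiased} are all we need from the construction, and under a misspecified working model we need only \eqref{eq:unbiased}. They also cover the case where the correction exists only as a limit and no single $a$ solves the integral equation. Their one consequence for efficiency is the following (proof in Section \ref{sec:pfcov}, Supplementary Material).

\begin{Lem}\label{lem:cov}
Suppose $g^*=g$ and $\beta$ is near $\beta_0$. Let $R=S_\beta-E_\beta(a\mid O)$, where $a(U)$ is any square integrable function with values in $\mathbb R^q$. Then
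\[
E_\beta(\psi_\beta R\trans)=E_\beta(\psi_\beta^{\otimes2})\le E_\beta(R^{\otimes2}).
\]
\end{Lem}

\section{Robustness and efficiency of the estimator}

\subsection{Regularity conditions and consistency}

Let $\bar\psi_n(\beta)=n^{-1}\sum_{i=1}^n\psi_\beta(O_i)$. SPIRE is a root $\widehat\beta_n$ of $\bar\psi_n$ in the parameter set $\mathcal B$. Put
\[
\dot\psi_\beta=\partial\psi_\beta/\partial\beta\trans,\qquad J=E\dot\psi_{\beta_0},\qquad V=E(\psi_{\beta_0}^{\otimes2}).
\]
Here $J$ and $V$ are the matrices $J^*(\beta_0)$ and $V^*(\beta_0)$ of Zhang et al.\ (2025). As in their work, $V$ is understood to be finite in any statement that involves it. Their conditions, with their numbering, are as follows.
\begin{itemize}\itemsep0pt
\item[(C1)] The set $\mathcal B$ is compact and contains $\beta_0$.
\item[(C2)] $E\psi_\beta\ne0$ for every $\beta\in\mathcal B$ other than $\beta_0$.
\item[(C3)] The map $\beta\mapsto\psi_\beta$ is continuous on $\mathcal B$.
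\item[(C4)] The envelope $\sup_{\beta\in\mathcal B}\|\psi_\beta\|$ has finite expectation.
\item[(C5)] The true value $\beta_0$ is an interior point of $\mathcal B$.
\item[(C6)] The derivative $\dot\psi_\beta$ exists and is continuous on a neighborhood $\mathcal N$ of $\beta_0$.
\item[(C7)] The envelope $\sup_{\beta\in\mathcal B}\|\dot\psi_\beta\|$ has finite expectation.
\item[(C8)] The matrix $J$ is invertible.
\end{itemize}

Both $\psi_\beta$ and its derivative are handled by a law of large numbers in which the parameter may move with the sample (proof in Section \ref{sec:pflln}).

\begin{Lem}\label{lem:lln}
Let $h_\beta(O)$ be continuous in $\beta$ on a compact set $K\subset\mathbb R^q$, with $E\sup_{\beta\in K}\|h_\beta\|<\infty$, and let $\bar h_n(\beta)=n^{-1}\sum_{i=1}^nh_\beta(O_i)$. On a single event of probability one, $\bar h_{n_j}(b_j)\to Eh_b$ whenever $n_j\to\infty$ and $b_j\to b$ in $K$.
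\end{Lem}

Applying the lemma to the roots gives consistency (proof in Section \ref{sec:pfcons}).

\begin{Th}[Consistency]\label{thm:cons}
Assume (C1)--(C4). For any working model, $\widehat\beta_n\to\beta_0$ almost surely, and hence in probability.
\end{Th}

\subsection{Asymptotic normality and efficiency}

Under the correct working model, differentiating $E_\beta\psi_\beta=0$ relates the two matrices in the sandwich variance. Conditions (C5)--(C7) concern only the true distribution, but Lemma \ref{lem:cov} provides the control needed under nearby ones (proof in Section \ref{sec:pfinfo}).

\begin{Lem}\label{lem:info}
Assume (C5)--(C7). If $g^*=g$, then $J=-V$.
\end{Lem}

We can now state the main theorem of Zhang et al.\ (2025) (proof in Section \ref{sec:pfmain}).

\begin{Th}[Asymptotic Normality and Efficiency]\label{thm:main}
Assume (C1)--(C8). For any working model,
\[
\sqrt n(\widehat\beta_n-\beta_0)\to N\{0,\,J^{-1}V(J^{-1})\trans\}\quad\text{in distribution}.
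\]
If $f^*_{C,X|Z}=f_{C,X|Z}$, then the limiting variance is $V^{-1}=[E\{S_{\rm eff}(O;\beta_0)^{\otimes2}\}]^{-1}$, and this matrix is the semiparametric efficiency bound.
\end{Th}

\section{Discussion}

Each of the two properties of $\psi_\beta$ has its own role. The conditional mean restriction \eqref{eq:unbiased} makes SPIRE robust and makes $\psi_\beta$ uncorrelated with all nuisance scores. The representation \eqref{eq:limit} supplies submodels in which nothing better can be achieved. Right-censoring entered only when we recognized the correction term as a conditional expectation. The same proof therefore applies when the latent variable is coarsened in another way, provided its law is unrestricted and the law of the data given it depends on $\beta$ alone.

The regularity built into the definition of the bound cannot be dropped from the efficiency claim, whatever proof is used. Suppose there is no censoring, $Y=0$ with probability $\beta^2$, and $Y=\pm1$ with probability $(1-\beta^2)(1\pm\beta)/2$. Take $\beta_0=0$ and $\mathcal B=[-1/2,1/2]$. Then $\psi_\beta=S_\beta$, $E\psi_\beta=-3\beta/(1-\beta^2)$, and (C1)--(C8) hold in the usual almost sure sense. But $J=-3$ and $V=1$, so the limiting variance is $1/9$ rather than $V^{-1}$. Here $\sqrt{p_\beta}$ is not differentiable at $\beta_0$, and the bound is not defined.

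\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Ashner, M. C. \& Garcia, T. P. (2023), `Exploring the validity of the complete case analysis for regression models with a right-censored covariate', arXiv:2303.16119.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. \& Wellner, J. A. (1993), \textit{Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press.
\item Godambe, V. P. (1960), `An optimum property of regular maximum likelihood estimation', \textit{Annals of Mathematical Statistics} \textbf{31}, 1208--1211.
\item Han, K., Ma, Y., Marder, K. \& Garcia, T. P. (2026), `SPYCE: A doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring', arXiv:2607.18501.
\item Ibragimov, I. A. \& Has'minskii, R. Z. (1981), \textit{Statistical Estimation: Asymptotic Theory}, Springer.
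\item Jennrich, R. I. (1969), `Asymptotic properties of non-linear least squares estimators', \textit{Annals of Mathematical Statistics} \textbf{40}, 633--643.
\item Lee, S., Richardson, B. D., Ma, Y., Marder, K. S. \& Garcia, T. P. (2024), `Robust and efficient estimation in the presence of a randomly censored covariate', arXiv:2409.07795.
\item Newey, W. K. (1990), `Semiparametric efficiency bounds', \textit{Journal of Applied Econometrics} \textbf{5}, 99--135.
\item Pollard, D. (2011), `A note on insufficiency and the preservation of Fisher information', arXiv:1107.3797.
\item Stein, C. (1956), `Efficient nonparametric testing and estimation', \textit{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} \textbf{1}, 187--195.
\item Tsiatis, A. A. (2006), \textit{Semiparametric Theory and Missing Data}, Springer.
\item Tsiatis, A. A. \& Ma, Y. (2004), `Locally efficient semiparametric estimators for functional measurement error models', \textit{Biometrika} \textbf{91}, 835--848.
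\item van der Vaart, A. W. (1996), `Efficient maximum likelihood estimation in semiparametric mixture models', \textit{Annals of Statistics} \textbf{24}, 862--878.
\item van der Vaart, A. W. (1998), \textit{Asymptotic Statistics}, Cambridge University Press.
\item Vazquez, J. E., Ashner, M. C., Ma, Y., Marder, K. \& Garcia, T. P. (2024), `Establishing the parallels and differences between right-censored and missing covariates', arXiv:2409.04684.
\item Wald, A. (1949), `Note on the consistency of the maximum likelihood estimate', \textit{Annals of Mathematical Statistics} \textbf{20}, 595--601.
\item Zhang, Z., Ma, Y., Marder, K. \& Garcia, T. P. (2025), `Super doubly robust and efficient estimator for informative covariate censoring', arXiv:2511.02187.
\end{list}

\section*{Supplementary Material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

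\subsection{Proof of Lemma \ref{lem:cov}}\label{sec:pfcov}

Since $\psi_\beta$ is a function of $O$ and $a$ is a function of $U$,
\begin{equation}\label{eq:tower}
E_\beta\{\psi_\beta E_\beta(a\mid O)\trans\}=E_\beta(\psi_\beta a\trans)=E_\beta\{E_\beta(\psi_\beta\mid U)\,a\trans\}.
\end{equation}
This is zero by \eqref{eq:unbiased}, so $E_\beta(\psi_\beta R\trans)$ does not depend on $a$. Taking $a=a_k$ from \eqref{eq:limit} and letting $k\to\infty$ shows that its value is $E_\beta(\psi_\beta^{\otimes2})$. Consequently $E_\beta(R^{\otimes2})-E_\beta(\psi_\beta^{\otimes2})=E_\beta\{(R-\psi_\beta)^{\otimes2}\}\ge0$.\qed

\medskip\noindent
\textit{Remark.} One may instead define $S_{\rm eff}$ as the residual from projecting $S_\beta$ onto the closed span of the observed nuisance scores. This gives the same function. Indeed, \eqref{eq:limit} says that $S_\beta-\psi_\beta$ lies in that span. By \eqref{eq:tower}, property \eqref{eq:unbiased} implies that $\psi_\beta$ is orthogonal to the span, and the choice $a=E_\beta(\psi_\beta\mid U)$ gives the converse.

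\subsection{Proof of Lemma \ref{lem:lln}}\label{sec:pflln}

It suffices to treat scalar $h$. For each open ball $D$ that meets $K$ and has rational center and radius, put $h_D=\sup_{\beta\in D\cap K}h_\beta$. With probability one, the strong law holds for all of these countably many integrable functions. On that event, $\limsup_j\bar h_{n_j}(b_j)\le Eh_D$ whenever $b_j\to b\in D$. As $D$ shrinks to $b$, continuity and dominated convergence give $Eh_D\to Eh_b$. The same argument for $-h$ gives the matching lower bound.\qed

\subsection{Proof of Theorem \ref{thm:cons}}\label{sec:pfcons}

By (C1), (C3) and (C4), Lemma \ref{lem:lln} applies to $\psi_\beta$ on $\mathcal B$. Almost surely, then, every limit point $b=\lim_j\widehat\beta_{n_j}$ satisfies $E\psi_b=\lim_j\bar\psi_{n_j}(\widehat\beta_{n_j})=0$, and so $b=\beta_0$ by (C2). A sequence in a compact set with only one limit point converges to it.\qed

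\medskip\noindent
\textit{Remark.} If $\widehat\beta_n$ is a root only with probability tending to one, reset it to $\beta_0$ when it is not a root. The modified sequence converges almost surely by the same argument, so the original converges in probability. The expansion in Section \ref{sec:pfmain} then holds with probability tending to one, which suffices for Theorem \ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:info}}\label{sec:pfinfo}

Fix $v\in\mathbb R^q$, and write $\psi_t$, $p_t$ and $r_t=\sqrt{p_t}$ for the values at $\beta_0+tv$. Since $r_t\to r_0$ in $L^2$, we may let $t\downarrow0$ along a sequence for which $p_t\to p_0$ almost everywhere. Set $\widetilde\psi_t=\psi_t$ where $p_t>p_0$, and $\widetilde\psi_t=\psi_0$ elsewhere. In both cases
\[
\psi_tp_t-\psi_0p_0=(\psi_t-\psi_0)\min(p_t,p_0)+\widetilde\psi_t\,(p_t-p_0).
\]
The left side integrates to zero by \eqref{eq:unbiased}. With $m_t=\widetilde\psi_t(r_t+r_0)$, we obtain
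\[
0=\int\frac{\psi_t-\psi_0}{t}\,\min(p_t,p_0)+\int m_t\,\frac{r_t-r_0}{t}.
\]
The first integrand is dominated by $\|v\|\sup_{\beta\in\mathcal B}\|\dot\psi_\beta\|\,p_0$, so the first integral tends to $Jv$ by (C5)--(C7).

For the second, $\|m_t\|^2\le4\|\psi_t\|^2p_t+4\|\psi_0\|^2p_0$. Lemma \ref{lem:cov} with $a=0$ gives $E_\beta\|\psi_\beta\|^2\le E_\beta\|S_\beta\|^2$, so $m_t$ is bounded in $L^2$. We may therefore replace $(r_t-r_0)/t$ by its $L^2$ limit $r_0S_{\beta_0}\trans v/2$, and the second integral equals
\[
E\{(m_t/2r_0)\,S_{\beta_0}\trans v\}+o(1).
\]
Under the true law, $m_t/2r_0$ has bounded second moments and tends to $\psi_0$ almost surely. Its product with $S_{\beta_0}\trans v$ is uniformly integrable by the Cauchy--Schwarz inequality. The limit is thus $E(\psi_0S_{\beta_0}\trans)v$, which is $Vv$ by Lemma \ref{lem:cov} with $a=0$. Hence $Jv+Vv=0$ for every $v$.\qed

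\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\textit{Normality.} By (C5) there is a closed ball $K\subset\mathcal B\cap\mathcal N$ centered at $\beta_0$. By Theorem \ref{thm:cons}, almost surely $\widehat\beta_n\in K$ for all large $n$, and then
\[
0=\bar\psi_n(\beta_0)+M_n(\widehat\beta_n-\beta_0),\qquad
M_n=\int_0^1\frac{\partial\bar\psi_n}{\partial\beta\trans}\{\beta_0+t(\widehat\beta_n-\beta_0)\}\,dt.
\]
Each entry of $M_n$ is the corresponding entry of $\partial\bar\psi_n/\partial\beta\trans$ at some point between $\beta_0$ and $\widehat\beta_n$. By (C6) and (C7), Lemma \ref{lem:lln} applies to $\dot\psi_\beta$ on $K$ and gives $M_n\to J$ almost surely. Since $E\psi_{\beta_0}=0$, the central limit theorem gives $\sqrt n\,\bar\psi_n(\beta_0)\to N(0,V)$. The first claim follows from (C8) and Slutsky's theorem.

\medskip\noindent
\textit{Efficiency.} Let $g^*=g$. By Lemma \ref{lem:info} and (C8), $V=-J$ is invertible and the limiting variance is $V^{-1}$. For any submodel, \eqref{eq:info} and Lemma \ref{lem:cov} with $a=Bs$ give $\mathcal I(s)\ge V$. For the submodel $(1+\eta\trans a_k)g$, with $a_k$ as in \eqref{eq:limit} at $\beta_0$, taking $B$ to be the identity gives
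\[
V\le\mathcal I(a_k)\le E\left[\{S_{\beta_0}-E(a_k\mid O)\}^{\otimes2}\right]\to V.
\]
Thus $\mathcal I(s)^{-1}\le V^{-1}$ for every submodel, and $\mathcal I(a_k)^{-1}\to V^{-1}$. The efficiency bound is therefore $V^{-1}$.\qed

\end{document}
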